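# HENIG PROPER EFFICIENCY FOR WEAKLY DC MAPPINGS: MULTIPLIER RULES AND A POLYHEDRALITY CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the approximate and exact Henig proper efficient solutions of a vector optimization problem in normed spaces, with convex feasible and approximation sets and a continuous objective mapping whose positive scalarizations are DC. Each scalarization may have its own DC decomposition. The general condition involves weak* closures, which disappear when the decomposition depends continuously on the multiplier. This extends a theorem of Huerga, Jiménez and Novo, which requires one control function for all scalarizations. We also show that the condition proposed by these authors for exact proper solutions is not sufficient, and we correct it. Finally, when the normalizing vector is not on an extreme ray of the ordering cone, we prove that their condition characterizes proper efficiency for all objectives with a given control function if and only if that function is polyhedral on the feasible set.

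**Keywords.** Approximate proper efficiency; Control function; Polyhedral function; Vector DC optimization; Weakly DC mapping.

## 1. INTRODUCTION

A real function is DC if it is the difference of two continuous convex functions. Global minimality of such a function can be tested with the tools of convex analysis. By a theorem of Hiriart-Urruty [1], $x_0$ is an $\varepsilon$-minimizer of $f_1-f_2$ if and only if
$$\partial_\gamma f_2(x_0)\subset\partial_{\gamma+\varepsilon}f_1(x_0),\quad\forall\gamma\ge0.$$

For vector mappings there are several DC notions, compared by Veselý and Zajíček in [2, 3]. A mapping may be a difference of cone-convex mappings (order DC), or its normalized scalarizations may become convex after adding a common control function (delta convex). It may also merely have DC scalarizations (weakly DC).

Vector versions of Hiriart-Urruty's theorem have been developed for the first two structures. El Maghri [4] characterized weak efficiency for a difference of mappings, and El Maghri and Sellak [5] did so for efficiency. Both results assume that the subtracted mapping has strong, that is, operator-valued, approximate subgradients. Gutiérrez, Huerga, Jiménez and Novo [6] introduced an approximate form of Henig's proper efficiency [7] and studied it for differences of vector mappings. Correa, López and Pérez-Aros [8] treated scalar problems whose vector constraints have a common control function.

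The closest work is that of Huerga, Jiménez and Novo [9]. For an objective $F$ with values in a reflexive space, their Theorem 4.1 characterizes the approximate proper solutions associated with the set $q+E_\rho$, where $E_\rho$ is a Henig dilation of the ordering cone $E$ and $q\in E\setminus\{0\}$. It assumes that $F+\varphi q$ is $E_\rho$-convex for one convex function $\varphi$. Their Theorem 4.2 states a corresponding characterization of exact proper solutions, with multipliers ranging over all normalized strictly positive functionals.

We improve these results in two ways.

First, we remove the common control function. Theorem 4.1 below applies to every continuous mapping whose positive scalarizations are DC, which is the weakest of the notions considered in [9] for the cone $E$. It holds in arbitrary normed spaces, for convex feasible sets and convex approximation sets. Its general form involves weak* closures. It gives exact subdifferential relations when the control functions depend continuously on the multiplier. This case includes all order DC mappings, with no assumption on strong subgradients, as well as mappings that are neither order DC nor delta convex.

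Second, we settle the exact case. The sufficiency part of [9, Theorem 4.2] fails for two polynomials of one variable (Example 5.1). It becomes true if the multipliers are confined to one bounded weak* compact convex set (Corollary 4.1). Theorem 5.1 shows that, if $q$ is not on an extreme ray of $E$, this requirement can be dropped for all objectives controlled by $\varphi$ exactly when $\varphi$ is polyhedral on the feasible set. To our knowledge, Theorems 4.1 and 5.1 are new.

Section 2 fixes the notation. Section 3 introduces families of control functions. Sections 4 and 5 contain the two main theorems, and Section 6 gives the conclusions.

## 2. PRELIMINARIES

Throughout, $X$ and $Y$ are real normed spaces, $S\subset X$ is convex, $x_0\in S$, and $F:X\to Y$ is continuous. The ordering cone $E\subset Y$ is closed and convex, and $q\in E\setminus\{0\}$ is fixed. We write
$$E^+=\{\mu\in Y^*:\mu\ge0\text{ on }E\},\qquad E^{s+}=\{\mu\in Y^*:\mu>0\text{ on }E\setminus\{0\}\},$$
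and assume that $E^{s+}\neq\emptyset$. In particular, $E$ is pointed. Dual spaces carry the weak* topology, while boundedness refers to the norm.

A mapping $H$ is *$E$-convex* if $tH(x)+(1-t)H(x')-H(tx+(1-t)x')\in E$ for all $x,x'\in X$ and $t\in[0,1]$. The indicator function of $S$ is $I_S$. For a function $h$ finite at $x_0$,
$$\partial_\gamma h(x_0)=\{x^*\in X^*:h(x)\ge h(x_0)-\gamma+x^*(x-x_0),\ \forall x\in X\}.$$
This set is empty if $-\infty\le\gamma<0$, and $\partial h:=\partial_0h$.

We study the problem
$$\operatorname{Min}_E\{F(x):x\in S\}.$$
Fix $\varepsilon\ge0$ and a nonempty convex set $C\subset Y\setminus\{0\}$ with $\operatorname{cl}(\operatorname{cone}C)\cap(-E)=\{0\}$. Put $C(\varepsilon)=\varepsilon C$ if $\varepsilon>0$, and $C(0)=\bigcup_{t>0}tC$. These sets are convex. A *dilating cone* is a pointed convex cone $E'$ with $E\setminus\{0\}\subset\operatorname{int}E'$.

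**Definition 2.1** ([6]). We write $x_0\in\operatorname{He}(F,S,C,\varepsilon)$ if there is a dilating cone $E'$ with $C\cap(-\operatorname{int}E')=\emptyset$ and
$$(F(S)-F(x_0))\cap(-C(\varepsilon)-\operatorname{int}E')=\emptyset.$$

Define
$$\tau(\mu):=\inf_{c\in C(\varepsilon)}\mu(c),\qquad \Lambda:=\{\mu\in E^{s+}\cap\operatorname{cl}_{w^*}\{\tau>-\infty\}:\mu(q)=1\}.$$
The function $\tau:Y^*\to[-\infty,+\infty)$ is concave and upper semicontinuous. Let $\mathscr M$ be the family of nonempty, bounded, weak* compact, convex subsets of $\Lambda$.

**Remark 2.1.** (i) For $C=E\setminus\{0\}$ we obtain the set $\operatorname{He}(F,S,E)$ of exact proper solutions: those for which $F(S)-F(x_0)$ misses $-\operatorname{int}E'$ for some dilating cone $E'$. Here $\tau=0$ on $E^+$, and $\Lambda$ equals
$$\Lambda_0:=\{\mu\in E^{s+}:\mu(q)=1\}.$$

(ii) In the setting of [9], $E$ has a closed base $B$, and $E_\rho=\operatorname{cl}\operatorname{cone}(B+\rho\mathbb B_Y)$ is a dilating cone for $0<\rho<\inf_{b\in B}\|b\|$, where $\mathbb B_Y$ is the closed unit ball. For $C=q+E_\rho$, we have $\tau(\mu)=\varepsilon\mu(q)$ on $E_\rho^+$ and $\tau=-\infty$ elsewhere. Thus $\Lambda$ equals
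$$M_\rho:=\{\mu\in E_\rho^+:\mu(q)=1\},$$
which is the largest member of $\mathscr M$.

The next lemma is a standard application of separation.

**Lemma 2.1.** *We have $x_0\in\operatorname{He}(F,S,C,\varepsilon)$ if and only if some $M\in\mathscr M$ satisfies*
$$\max_{\mu\in M}\,[\mu(F(x)-F(x_0))+\tau(\mu)]\ge0,\quad\forall x\in S.\tag{2.1}$$

*Proof.* Let $E'$ be as in Definition 2.1, and put
$$M=\{\mu\in(E')^+\cap\operatorname{cl}_{w^*}\{\tau>-\infty\}:\mu(q)=1\}.$$
This set is convex and weak* closed. It is bounded because $q\in\operatorname{int}E'$, so it is compact. Its elements are positive on $\operatorname{int}E'$, hence $M\subset\Lambda$. Given $x\in S$, separate the convex set $F(x)-F(x_0)+C(\varepsilon)$ from $-\operatorname{int}E'$ and normalize at $q$. This gives $\mu\in M$ with $\mu(F(x)-F(x_0))+\tau(\mu)\ge0$.

Conversely, let $M\in\mathscr M$ satisfy (2.1). The function $m(y)=\min_{\mu\in M}\mu(y)$ is continuous, superlinear and positive on $E\setminus\{0\}$. Hence $E'=\{m>0\}\cup\{0\}$ is a dilating cone with interior $\{m>0\}$. If $F(x)-F(x_0)+c\in-\operatorname{int}E'$ for some $x\in S$ and $c\in C(\varepsilon)$, then the maximum in (2.1) is negative, a contradiction. The case $x=x_0$ also gives $C\cap(-\operatorname{int}E')=\emptyset$. □

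We use three classical results.

- **Fan–Glicksberg theorem** [10, 11]. A set-valued self-mapping of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if it has a closed graph and nonempty convex values.
- **Minimax theorem** [12]. Let $P$ and $Q$ be nonempty convex subsets of topological vector spaces, with $P$ compact. If $f:P\times Q\to\mathbb R$ is continuous and concave in its first variable and continuous and convex in its second, then $\max_P\inf_Qf=\inf_Q\max_Pf$.
- **Kadec–Pełczyński theorem** [13, Theorem 1.5.6]. If a subset of the unit sphere of a Banach space contains no basic sequence, then its weak closure is weakly compact and does not contain $0$.

## 3. FAMILIES OF CONTROL FUNCTIONS

**Definition 3.1.** Let $M\in\mathscr M$. A *control family* for $F$ on $M$ is a family $(\varphi_\mu)_{\mu\in M}$ of continuous convex functions $X\to\mathbb R$ such that each $\mu\circ F+\varphi_\mu$ is convex. It is *regular* if $(\mu,x)\mapsto\varphi_\mu(x)$ is continuous on $M\times X$.

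**Remark 3.1.** (i) A control family exists exactly when $\mu\circ F$ is DC for every $\mu\in M$. This holds for every $M\in\mathscr M$ if $F$ is $E^+$-weakly DC in the sense of [9], that is, if $\mu\circ F$ is DC for all $\mu\in E^+$.

(ii) If $F=F_1-F_2$ with $F_1,F_2$ continuous and $E$-convex, then $\varphi_\mu=\mu\circ F_2$ is a control family. It is regular because $M$ is bounded.

(iii) The DC hypothesis of [9, Theorem 4.1] says that $F$ has a constant control family on $M_\rho$.

Regular families go beyond (ii) and (iii), even in Hilbert spaces.

**Example 3.1.** Let $X=\mathbb R$, $Y=\mathbb R\times\ell_2$, $E=\{(t,y):\|y\|\le t\}$, $B=\{1\}\times\mathbb B_{\ell_2}$, and
$$F(x)=\big(0,(n^{-1}|x-1/n|)_{n\ge1}\big).$$
For $\mu=(\mu_0,(\mu_n))$, put
$$\varphi_\mu(x)=\sum_{n\ge1}\max\{-\mu_n,0\}\,n^{-1}|x-1/n|.$$
Both $\varphi_\mu$ and $\mu\circ F+\varphi_\mu$ are convex. By the Cauchy–Schwarz inequality, the series converges uniformly for bounded $\mu$ and $x$. So this family is regular on every $M\in\mathscr M$.

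Let $P$ be $E$ or any $E_\rho$. Then $P^+$ contains a closed ball, say with center $\xi$ and radius $r>0$. Suppose that $F=F_1-F_2$ with $F_1,F_2$ $P$-convex. Put $\psi=\xi\circ(F_1+F_2)$, and let $\pi_n$ be the $n$th coordinate functional of $\ell_2$. Then $\psi$ is convex, and so is
$$\psi-r\,\pi_n\circ F=(\xi-r\pi_n)\circ F_1+(\xi+r\pi_n)\circ F_2.$$
Thus the derivative of $\psi$ jumps by at least $2r/n$ at $1/n$. This is impossible, since the jumps in $[0,1]$ have a finite sum.

Hence $F$ is not order DC, and [9, Theorem 4.1] does not apply for any $q$ or $\rho$. The same count of jumps shows that $F$ is not delta convex.

Since $\varphi_\mu$ need not be concave in $\mu$, we replace the separation argument of [9] by a fixed point argument. The following lemma is a variant of the two-function minimax inequalities of Fan [14] and Liu [15].

**Lemma 3.1.** *Let $M\in\mathscr M$ satisfy (2.1). Let $\Phi:M\times S\to\mathbb R$ be convex in its second variable, with $\Phi(\nu,x)\ge\nu(F(x)-F(x_0))$ for all $\nu$ and $x$. Then*
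$$\bigcap_{x\in S}\operatorname{cl}_{w^*}\{\nu\in M:\Phi(\nu,x)+\tau(\nu)\ge0\}\ne\emptyset.$$

*Proof.* Otherwise, the complements $O_x$ of these closures form an open cover of $M$. Take a finite subcover $O_{x_1},\dots,O_{x_r}$ and a continuous partition of unity $(\beta_i)$ subordinate to it. Put
$$x(\nu)=\sum_i\beta_i(\nu)x_i\in S,\qquad y(\nu)=F(x(\nu))-F(x_0).$$
If $\beta_i(\nu)>0$, then $\Phi(\nu,x_i)+\tau(\nu)<0$. By convexity,
$$\nu(y(\nu))+\tau(\nu)\le\Phi(\nu,x(\nu))+\tau(\nu)<0,\quad\forall\nu\in M.\tag{3.1}$$

Let $T(\nu)$ be the set of maximizers of $\lambda\mapsto\lambda(y(\nu))+\tau(\lambda)$ on $M$. It is nonempty and convex. As $M$ is bounded and $y$ is continuous into the norm topology, $(\lambda,\nu)\mapsto\lambda(y(\nu))$ is continuous. Together with the upper semicontinuity of $\tau$, this shows that $T$ has a closed graph.

The Fan–Glicksberg theorem gives $\nu\in T(\nu)$. By (2.1) at $x(\nu)$, we have $\nu(y(\nu))+\tau(\nu)\ge0$, contradicting (3.1). □

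## 4. OPTIMALITY CONDITIONS FOR APPROXIMATE PROPER SOLUTIONS

Fix $M\in\mathscr M$ and a control family on $M$. We are interested in the relation
$$x^*\in\partial_{\gamma+\tau(\mu)}(\mu\circ F+\varphi_\mu+I_S)(x_0).\tag{4.1}$$
It means that $\Delta(\mu,x^*,\gamma;x)+\tau(\mu)\ge0$ for all $x\in S$, where
$$\Delta(\mu,x^*,\gamma;x):=\mu(F(x)-F(x_0))+\varphi_\mu(x)-\varphi_\mu(x_0)-x^*(x-x_0)+\gamma.$$

**Definition 4.1.** A *test set* is a compact set $\Gamma\subset M\times X^*\times\mathbb R_+$ such that

(a) $x^*\in\partial_\gamma\varphi_\mu(x_0)$ for all $(\mu,x^*,\gamma)\in\Gamma$;

(b) for each $\mu\in M$, the fiber $\Gamma(\mu)=\{(x^*,\gamma):(\mu,x^*,\gamma)\in\Gamma\}$ is nonempty and convex.

For $a\in S$, put
$$\Gamma_a:=\{(\mu,x^*,\gamma):\mu\in M,\ x^*\in\partial\varphi_\mu(a),\ \gamma=\varphi_\mu(x_0)-\varphi_\mu(a)-x^*(x_0-a)\}.$$
Since $\varphi_\mu$ is continuous and convex, $\Gamma_a$ satisfies (a) and (b). Moreover,
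$$\Delta(\mu,x^*,\gamma;a)=\mu(F(a)-F(x_0)),\quad\forall(\mu,x^*,\gamma)\in\Gamma_a.\tag{4.2}$$

**Theorem 4.1.** *Let $M\in\mathscr M$, and let $(\varphi_\mu)$ be a control family for $F$ on $M$. The following statements are equivalent.*

*(a) Condition (2.1) holds.*

*(b) For every choice of $\gamma_\nu\ge0$ and $x_\nu^*\in\partial_{\gamma_\nu}\varphi_\nu(x_0)$, $\nu\in M$,*
$$\bigcap_{x\in S}\operatorname{cl}_{w^*}\{\nu\in M:\Delta(\nu,x_\nu^*,\gamma_\nu;x)+\tau(\nu)\ge0\}\ne\emptyset.$$

*If the family is regular, they are also equivalent to each of the following.*

*(c) Every test set contains a triple satisfying (4.1).*

*(d) For every $a\in S$, the set $\Gamma_a$ contains a triple satisfying (4.1).*

*Consequently, if $\mu\circ F$ is DC for all $\mu\in\Lambda$ and a control family is chosen on each $M\in\mathscr M$, then $x_0\in\operatorname{He}(F,S,C,\varepsilon)$ if and only if (b) holds for some $M\in\mathscr M$. If the chosen families are regular, (b) may be replaced by (c) or (d).*

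*Proof.* (a)⇒(b). Apply Lemma 3.1 to $\Phi(\nu,x)=\Delta(\nu,x_\nu^*,\gamma_\nu;x)$. This function is convex in $x$ because $\nu\circ F+\varphi_\nu$ is convex. It majorizes $\nu(F(x)-F(x_0))$ because $x^*_\nu\in\partial_{\gamma_\nu}\varphi_\nu(x_0)$.

(b)⇒(a). Given $a\in S$, choose $(x_\nu^*,\gamma_\nu)\in\Gamma_a(\nu)$ for every $\nu$. The set indexed by $x=a$ in (b) is nonempty. By (4.2), this is the inequality (2.1) at $a$.

Assume now that the family is regular.

(b)⇒(c). Let $\Gamma$ be a test set. Choose $(x^*_\nu,\gamma_\nu)\in\Gamma(\nu)$ for every $\nu$, and let $\mu$ belong to the intersection in (b). For $x\in S$, the set
$$\{(\nu,x^*,\gamma)\in\Gamma:\Delta(\nu,x^*,\gamma;x)+\tau(\nu)\ge0\}$$
is compact, by regularity and the upper semicontinuity of $\tau$. Its projection to $M$ is therefore closed, and so contains $\mu$. It follows that $\tau(\mu)$ is finite and
$$\inf_{x\in S}\ \max_{(x^*,\gamma)\in\Gamma(\mu)}\Delta(\mu,x^*,\gamma;x)\ge-\tau(\mu).$$
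The fiber $\Gamma(\mu)$ is compact and convex. The function $\Delta$ is continuous and affine in $(x^*,\gamma)$, and continuous and convex in $x$. The minimax theorem gives a pair in $\Gamma(\mu)$ satisfying (4.1).

(c)⇒(d). It suffices to show that $\Gamma_a$ is compact. By regularity and the compactness of $M$, there is $r>0$ such that $\varphi_\mu(x)\le\varphi_\mu(a)+1$ whenever $\mu\in M$ and $\|x-a\|\le r$. Hence $\|x^*\|\le1/r$ for all $x^*\in\partial\varphi_\mu(a)$ and $\mu\in M$. The set of these pairs $(\mu,x^*)$ is closed by regularity, so it is compact. Finally, $\gamma$ depends continuously on $(\mu,x^*)$.

(d)⇒(a). Evaluate the inequality expressed by (4.1) at $x=a$ and use (4.2).

The last assertions follow from Lemma 2.1. □

**Corollary 4.1.** *Let $\varphi:X\to\mathbb R$ be continuous and convex, with $\mu\circ F+\varphi$ convex for all $\mu\in\Lambda$. Then $x_0\in\operatorname{He}(F,S,C,\varepsilon)$ if and only if there is $M\in\mathscr M$ such that*
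$$\partial_\gamma\varphi(x_0)\subset\bigcup_{\mu\in M}\partial_{\gamma+\tau(\mu)}(\mu\circ F+\varphi+I_S)(x_0),\quad\forall\gamma\ge0.\tag{4.3}$$

*Proof.* Use the constant family in Theorem 4.1. Statement (c), applied to the test sets $M\times\{(x^*,\gamma)\}$ with $x^*\in\partial_\gamma\varphi(x_0)$, gives (4.3). In turn, (4.3) implies (d). □

**Corollary 4.2.** *Let $F=F_1-F_2$, with $F_1,F_2$ continuous and $E$-convex. Then $x_0\in\operatorname{He}(F,S,C,\varepsilon)$ if and only if there is $M\in\mathscr M$ with the following property: for each $a\in S$ there are $\mu\in M$ and $x^*\in\partial(\mu\circ F_2)(a)$ such that*
$$x^*\in\partial_{\gamma+\tau(\mu)}(\mu\circ F_1+I_S)(x_0),\qquad\gamma=\mu(F_2(x_0)-F_2(a))-x^*(x_0-a).$$

*Proof.* Combine Remark 3.1(ii) with Theorem 4.1(d). □

**Remark 4.1.** (i) For $C=q+E_\rho$ we may take $M=M_\rho$, on which $\tau=\varepsilon$. Corollary 4.1 then reduces to [9, Theorem 4.1]. This case is also close to what one obtains by combining [1] with the supremum formula [8, Theorem 2.14].

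(ii) Let $Y=\mathbb R^m$, $E=\mathbb R^m_+$ and $q=(1,\dots,1)$. For exact proper solutions, Corollary 4.1 asks for some $\theta>0$ such that (4.3) holds with $\tau=0$ and $M=\{\mu:\sum_i\mu_i=1,\ \mu_i\ge\theta\text{ for all }i\}$.

(iii) The closures in Theorem 4.1(b) cannot be omitted. In the setting of (ii), take $F(x)=(x-x^2,-x-x^2)$, $S=[-\frac14,\frac14]$, $x_0=0$, $\varphi_\nu(x)=x^2$ and $\theta=\frac14$. The maximum in (2.1) is $|x|/2-x^2\ge0$. However, each $\nu\in M$ satisfies $\nu(F(a_\nu))<0$ for some $a_\nu\in\{\pm\frac14\}$. If we choose $(x_\nu^*,\gamma_\nu)\in\Gamma_{a_\nu}(\nu)$, then (4.2) shows that the intersection without closures is empty.

## 5. EXACT PROPER SOLUTIONS AND POLYHEDRAL CONTROL FUNCTIONS

In this section $C=E\setminus\{0\}$, and $\varphi:X\to\mathbb R$ is continuous and convex. When $F+\varphi q$ is $E$-convex, [9, Theorem 4.2] asserts that $x_0\in\operatorname{He}(F,S,E)$ is equivalent to
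$$\partial_\gamma\varphi(x_0)\subset\bigcup_{\mu\in\Lambda_0}\partial_\gamma(\mu\circ F+\varphi+I_S)(x_0),\quad\forall\gamma\ge0.\tag{5.1}$$
Corollary 4.1 confirms that (5.1) is necessary.

Let $K$ be the set of continuous affine minorants of $\varphi$ on $X$. They are exactly the functions $\varphi(x_0)-\gamma+x^*(\cdot-x_0)$ with $\gamma\ge0$ and $x^*\in\partial_\gamma\varphi(x_0)$. Thus (5.1) is equivalent to
$$\forall\ell\in K\ \ \exists\mu\in\Lambda_0:\quad\mu(F(x)-F(x_0))+\varphi(x)\ge\ell(x),\quad\forall x\in S.\tag{5.2}$$

**Example 5.1.** Let $X=S=\mathbb R$, $E=\mathbb R^2_+$, $q=(1,1)$, $x_0=0$, and
$$F(x)=(x^4,-x^2),\qquad\varphi(x)=x^4+x^2.$$
Then $F+\varphi q$ is $E$-convex. As $x\to0$, $F(x)/x^2$ tends to $(0,-1)$, which lies in $-\operatorname{int}E'$ for every dilating cone $E'$. Hence $0\notin\operatorname{He}(F,S,E)$.

For $\mu=(1-s,s)$ with $0<s<1$, the inequality in (5.2) reads
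$$s\varphi(x)\le x^4+\varphi(x)-\ell(x).$$
If $\ell(0)=0$, then $\ell=0$ and every $s$ works. If $\ell(0)<0$, the right-hand side is positive everywhere, and the quotient of $\varphi$ by it tends to $1/2$ as $|x|\to\infty$. This quotient is therefore bounded, and every small $s$ works.

So (5.1) is not sufficient. The argument in [9] finds a violating subgradient for each dilating cone, but that subgradient depends on the cone.

We now determine the functions $\varphi$ for which this failure cannot occur. We say that $\varphi$ is *polyhedral on* $A\subset X$ if $\varphi=\max_{i\le r}\ell_i$ on $A$ for finitely many $\ell_1,\dots,\ell_r\in K$. The class of such sets $A$ is stable under subsets, finite unions and closures.

**Theorem 5.1.** *Suppose that $q$ does not lie on an extreme ray of $E$. For any convex set $S$, point $x_0\in S$ and continuous convex function $\varphi$, the following statements are equivalent.*

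*(a) The function $\varphi$ is polyhedral on $S$.*

*(b) For every continuous $F:X\to Y$ such that $F+\varphi q$ is $E$-convex, (5.1) holds if and only if $x_0\in\operatorname{He}(F,S,E)$.*

The assumption on $q$ holds, for instance, if $\dim Y\ge2$ and $q\in\operatorname{int}E$. It is used only for (b)⇒(a). It cannot be removed, since for $Y=\mathbb R$ statement (b) holds for every $\varphi$ by Corollary 4.1.

The proof needs three lemmas. Give $K$ the topology of pointwise convergence, and put
$$D_\ell:=\varphi-\ell\ge0,\qquad U(a,\eta):=\{\ell\in K:D_\ell(a)\le\eta\}\quad(\eta\ge0).$$
Each $U(a,\eta)$ is nonempty. It is compact by the Banach–Alaoglu theorem, because $\varphi$ is bounded above near $a$.

**Lemma 5.1.** *If $\varphi$ is not polyhedral on $S$, there are $a_n\in S$ and $\eta_n>0$, $n\in\mathbb N$, such that the sets $U(a_n,\eta_n)$ are pairwise disjoint.*

*Proof.* For compact $T\subset K$, put $A(T)=\{x\in S:U(x,0)\cap T=\emptyset\}$. Call $T$ *good* if $\varphi$ is not polyhedral on $A(T)$. The empty set is good. By induction, it suffices to find, for each good $T$, a set $U(c,\eta)$ with $c\in S$ and $\eta>0$ that is disjoint from $T$ and whose union with $T$ is good.

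The sets $U(x,0)$, $x\in A(T)$, have no common element, since such an element would equal $\varphi$ on $A(T)$. By compactness, there is a minimal finite family $x_1,\dots,x_r\in A(T)$, $r\ge2$, with $\bigcap_iU(x_i,0)=\emptyset$.

Let $a=x_1$, and let $b\in S$ be the mean of $x_2,\dots,x_r$. By minimality, some element of $K$ equals $\varphi$ at all of $x_2,\dots,x_r$. Hence $\varphi(b)$ is the mean of $\varphi(x_2),\dots,\varphi(x_r)$, and $U(b,0)=\bigcap_{i\ge2}U(x_i,0)$. Thus $U(a,0)$, $U(b,0)$ and $T$ are pairwise disjoint. By compactness, so are $U_a=U(a,\eta)$, $U_b=U(b,\eta)$ and $T$ for some $\eta>0$.

We claim that
$$A(T)\subset A(T\cup U_a)\cup\operatorname{cl}A(T\cup U_b).\tag{5.3}$$
Let $x\in A(T)\setminus A(T\cup U_a)$, and pick $k\in U(x,0)\cap U_a$. For $0<t<1$, put $x_t=(1-t)x+ta\in S$. Every $\ell\in U(x_t,0)$ satisfies $\ell(x_t)\ge k(x_t)$ and $\ell(x)\le k(x)$. Therefore $\ell(a)\ge k(a)$, so $\ell\in U_a$. Hence $x_t\in A(T\cup U_b)$, and letting $t\to0$ proves (5.3).

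By (5.3), at least one of $T\cup U_a$ and $T\cup U_b$ is good. □

The second lemma is in the spirit of classical subsequence theorems such as that of Erdős and Straus [16]. Let $(z_n)$ be a sequence in a normed space $Z$, and let $N\subset\mathbb N$ be infinite. For $u,v\in Z^*$, write $u\preceq_Nv$ if there is $c>0$ such that $|u(z_n)|\le c|v(z_n)|$ for all but finitely many $n\in N$. We call $u$ and $v$ *comparable on $N$* if $u\preceq_Nv$ or $v\preceq_Nu$.

**Lemma 5.2.** *There is an infinite set $N\subset\mathbb N$ for which one of the following holds.*

*(I) There are $u_m\in Z^*$, $m\in N$, with $u_m(z_m)=1$ and $u_m(z_n)=0$ for $n\in N\setminus\{m\}$.*

*(II) Any two elements of $Z^*$ are comparable on $N$.*

*Proof.* By the Hahn–Banach theorem, we may replace $Z$ by the completion of the span of the sequence. So $Z$ is a separable Banach space. Suppose that (I) and (II) fail for every $N$.

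Call $(V,N)$ *admissible* if $V$ is a closed subspace, $N$ is infinite, and every functional that does not vanish on $V$ is comparable on $N$ with every functional. The pair $(\{0\},\mathbb N)$ is admissible. We show that each admissible $(V,N)$ yields an admissible $(V',N')$ with $V\subsetneq V'$ and $N'\subset N$.

Only finitely many $n\in N$ satisfy $z_n\in V$. Otherwise, the functionals vanishing on $V$ would be zero along an infinite subset of $N$, and (II) would hold there. Discard these indices. Let $\pi:Z\to Z/V$ be the quotient mapping, and put $y_n=\pi z_n/\|\pi z_n\|$.

The set $\{y_n:n\in N\}$ contains no basic sequence. Indeed, its coefficient functionals, extended to $Z/V$, composed with $\pi$ and rescaled, would give (I). By the Kadec–Pełczyński and Eberlein–Šmulian theorems, a subsequence $(y_n)_{n\in N'}$ converges weakly to some $y\ne0$. Put $V'=\pi^{-1}(\mathbb Ry)$.

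If $u$ vanishes on $V$ but not on $V'$, then $|u(z_n)|/\|\pi z_n\|$ has a positive limit along $N'$. Hence $v\preceq_{N'}u$ for every $v$ vanishing on $V$. All other required comparisons follow from the admissibility of $(V,N)$. Thus $(V',N')$ is admissible.

By transfinite recursion, we obtain admissible pairs $(V_\alpha,N_\alpha)$, $\alpha<\omega_1$, such that $V_\alpha\subsetneq V_\beta$ and $N_\beta\setminus N_\alpha$ is finite whenever $\alpha<\beta$. At a countable limit ordinal, take the closure of the union of the earlier subspaces and, by diagonalization, an infinite set contained in each earlier $N_\alpha$ up to finitely many elements. This pair is admissible, because a functional that does not vanish on the new subspace does not vanish on some earlier one.

By Riesz's lemma, each $V_{\alpha+1}$ contains a unit vector at distance at least $1/2$ from $V_\alpha$. These uncountably many vectors contradict separability. □

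**Lemma 5.3.** *Suppose that $\varphi$ is not polyhedral on $S$. Then there are a sequence $(a_n)$ in $S$, a continuous convex function $g_2:X\to\mathbb R$ and, for each $\ell\in K$, a continuous affine function $k_\ell\le g_2$ and a number $c_\ell>0$ such that*

*(a) $g_2(x_0)=\varphi(x_0)$, and $g_2(a_n)<\varphi(a_n)$ for all $n$;*

*(b) $k_\ell(x_0)=\varphi(x_0)$ whenever $\ell(x_0)=\varphi(x_0)$;*

*(c) $\ell(a_n)-k_\ell(a_n)\le c_\ell D_\ell(a_n)$ for all but finitely many $n$.*

*Proof.* Let $U_n=U(a_n,\eta_n)$ be given by Lemma 5.1. Apply Lemma 5.2 to
$$z_n=(1,a_n-x_0,\varphi(a_n))\in\mathbb R\times X\times\mathbb R.$$

*Case (I).* Split $N$ into triples. For each triple, some nontrivial linear combination of the three functionals $u_m$ has zero first and last components. Keep one index of the triple whose coefficient is nonzero. After rescaling and relabeling, we have $x_m^*\in X^*$ with $x_m^*(a_m-x_0)=1$ and $x_m^*(a_n-x_0)=0$ for $n\ne m$.

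Choose $0<t_n\le\eta_n$ with $\sum_nt_n\|x_n^*\|<\infty$, and put
$$h(x)=\sum_nt_nx_n^*(x-x_0),\qquad g_2=\varphi-h,\qquad k_\ell=\ell-h.$$
Since $h(x_0)=0$ and $h(a_n)=t_n$, (a) and (b) hold. Each $\ell$ belongs to at most one $U_n$. For every other $n$, we have $\ell(a_n)-k_\ell(a_n)=t_n\le\eta_n<D_\ell(a_n)$, which gives (c).

*Case (II).* For $\ell\in K$, the sequence $(D_\ell(a_n))$ has the form $(u(z_n))$ for a continuous linear functional $u$. Hence the relation
$$k\preceq\ell\iff D_k(a_n)=O(D_\ell(a_n))\quad(n\to\infty,\ n\in N)$$
is a total preorder on $K$.

Split $N$ into three infinite sets $N_1,N_2,N_3$. The sets $W_j=\bigcup_{n\in N_j}U_n$ are pairwise disjoint. For $L\subset K$, call $j$ *bad for $L$* if there is $\ell_j\in L$ such that every $k\in L$ with $k\preceq\ell_j$ lies in $W_j$. At most one index is bad for $L$: if $i\neq j$ were both bad, with $\ell_i\preceq\ell_j$ say, then $\ell_i\in W_i\cap W_j$.

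So some $j$ is bad neither for $K$ nor for $K_0=U(x_0,0)$. For each $\ell\in K$, choose $k_\ell\in K\setminus W_j$ with $k_\ell\preceq\ell$, taking $k_\ell\in K_0$ if $\ell\in K_0$. Then (b) holds, and (c) holds along $N_j$ because $\ell-k_\ell\le D_{k_\ell}$.

The function $g_2=\sup_\ell k_\ell$ is convex and bounded above by $\varphi$, hence continuous. It equals $\varphi$ at $x_0$ because $K_0\ne\emptyset$. Also, $g_2(a_n)\le\varphi(a_n)-\eta_n$ for $n\in N_j$. Relabeling $(a_n)_{n\in N_j}$ completes the proof. □

*Proof of Theorem 5.1.* (a)⇒(b). Necessity of (5.1) follows from Corollary 4.1. Suppose that (5.2) holds and that $\varphi=\max_{i\le r}\ell_i$ on $S$. Let $\mu_i\in\Lambda_0$ correspond to $\ell_i$. For each $x\in S$, an index with $\ell_i(x)=\varphi(x)$ gives $\mu_i(F(x)-F(x_0))\ge0$. Lemma 2.1, with $M=\operatorname{conv}\{\mu_1,\dots,\mu_r\}$, shows that $x_0\in\operatorname{He}(F,S,E)$.

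(b)⇒(a). Suppose that $\varphi$ is not polyhedral on $S$. We construct a mapping that violates (b).

*Step 1: a plane in $Y$.* Since $q$ is not on an extreme ray, it is the sum of two linearly independent elements of $E$. The plane they span meets $E$ in a closed pointed convex cone, which has $q$ in its relative interior. We may therefore choose linearly independent generators $e_1,e_2$ of this cone with $e_1+e_2=q$.

We claim that the set
$$R=\{(\mu(e_1),\mu(e_2)):\mu\in E^{s+}\}$$
contains $\operatorname{int}\mathbb R^2_+$. This set is convex and stable under positive multiples. Suppose that $(t_1,t_2)$ has a nonnegative scalar product with every element of $R$. Then $\mu(t_1e_1+t_2e_2)\ge0$ for all $\mu\in E^{s+}$, and hence for all $\mu\in E^+$, because $E^++E^{s+}\subset E^{s+}$. Since $E$ is closed, $t_1e_1+t_2e_2\in E$, so $t_1,t_2\ge0$. The bipolar theorem gives $\mathbb R^2_+\subset\operatorname{cl}R$, and the claim follows by convexity.

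*Step 2: the mapping.* Take the objects of Lemma 5.3, and put $w_n=\varphi(a_n)-g_2(a_n)>0$. For each $\ell\in K$, choose $s_\ell>0$ so small that $p_\ell:=\ell+s_\ell(\ell-k_\ell)$ satisfies
$$p_\ell\le\varphi+1+\|\cdot\|,\qquad p_\ell(x_0)\le\varphi(x_0),\qquad p_\ell(a_n)\le\varphi(a_n)+\frac{w_n}{n}\quad\forall n.\tag{5.4}$$
The first inequality holds for small $s_\ell$ because $\ell-k_\ell$ is continuous and affine. The second follows from Lemma 5.3(b) if $\ell(x_0)=\varphi(x_0)$, and holds for small $s_\ell$ otherwise. For the third, $s_\ell c_\ell\le1$ and Lemma 5.3(c) give $p_\ell(a_n)\le\varphi(a_n)$ for all but finitely many $n$. The remaining indices are handled by decreasing $s_\ell$, since $w_n>0$.

Let $g_1=\max\{\varphi,\sup_{\ell\in K}p_\ell\}$. By (5.4), this convex function is locally bounded above, hence continuous. It also satisfies
$$g_1(x_0)=\varphi(x_0),\qquad0\le g_1(a_n)-\varphi(a_n)\le w_n/n.$$
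Define
$$F=(g_1-\varphi)e_1+(g_2-\varphi)e_2.$$
Then $F$ is continuous, $F(x_0)=0$, and $F+\varphi q=g_1e_1+g_2e_2$ is $E$-convex.

*Step 3: condition (5.2) holds.* Given $\ell\in K$, Step 1 provides $\mu\in E^{s+}$ with $\mu(e_1)=1/(1+s_\ell)$ and $\mu(e_2)=s_\ell/(1+s_\ell)$. Then $\mu(q)=1$, and
$$\mu\circ F+\varphi=\frac{g_1+s_\ell g_2}{1+s_\ell}\ge\frac{p_\ell+s_\ell k_\ell}{1+s_\ell}=\ell.$$

*Step 4: $x_0$ is not a proper solution.* We have $F(a_n)/w_n\to-e_2$. For every dilating cone $E'$, it follows that $F(a_n)-F(x_0)\in-\operatorname{int}E'$ for large $n$. Hence $x_0\notin\operatorname{He}(F,S,E)$, and (b) fails. □

## 6. CONCLUSIONS

For continuous objectives and convex feasible and approximation sets, Henig proper efficiency can be characterized using only a DC decomposition of each positive scalarization. Regular control families give exact subdifferential relations, and constant families recover [9, Theorem 4.1].

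For exact proper solutions, strict positivity of each multiplier is not enough in general, while keeping the multipliers in one bounded weak* compact convex subset of $\Lambda_0$ gives a characterization. When $q$ is not on an extreme ray, this uniformity is dispensable for all objectives with a given control function precisely when that function is polyhedral on the feasible set. We have not determined the corresponding class of control functions when $\dim Y\ge2$ and $q$ lies on an extreme ray.
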